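# Sharp Conditions for Consistency of a Log-Likelihood-Based Information Criterion in High-Dimensional Multivariate Linear Regression Models with Exchangeable Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection by a log-likelihood-based information criterion with $n$ observations, $p$ responses and $k$ explanatory variables, where $p/n\to c_0\in[0,1)$ and $k$ may diverge. The error vectors are exchangeable, have a nonsingular sample covariance matrix, and satisfy a scale normalization in the directions of the signal. Their coordinates may be arbitrarily dependent, and no moments are assumed. Suppose that the largest leverage $h$ satisfies $nh/p\to0$ and $\limsup(nh/p)\log k<c_0^{-1}\log(1/c_0)$, the right-hand side being $\infty$ if $c_0=0$. We show that, for each design, the worst-case probability of selecting a wrong model is determined by deleting rows of the design at random, up to an arbitrarily small margin in the penalty and the signal. This yields explicit lower and upper bounds on the penalty, neither of which can be improved. For $c_0>0$, there are designs beyond the leverage bound for which no penalty is consistent for all such errors.

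**Key words:** AIC, BIC, Exchangeability, High-dimensional asymptotic framework, Least favorable distribution, Leverage, Nonnormality, Selection probability, Variable selection.

## 1. Introduction

Multivariate linear regression describes several responses by a common set of explanatory variables. Let $Y$ be an $n\times p$ matrix of responses, and let $X$ be a nonstochastic $n\times k$ matrix of rank $k$ with $X'1_n=0$. For a subset $j$ of $\{1,\dots,k\}$ with $k_j$ elements, let $X_j$ contain the corresponding columns of $X$. The candidate model $j$ is

$$Y\sim N_{n\times p}(1_n\mu'+X_j\Theta_j,\ \Sigma_j\otimes I_n).$$

If $\hat\Sigma_j$ is the maximum likelihood estimator of $\Sigma_j$, a log-likelihood-based information criterion is, apart from a constant,

$$\mathrm{IC}_m(j)=n\log|\hat\Sigma_j|+m(j),$$

where $m(j)$ is a nonrandom penalty. The AIC, AIC$_c$, BIC, CAIC and HQC have this form. A criterion is consistent if it selects the true model $j_*$ with probability tending to one. We work in the following framework:

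- High-dimensional framework: $n,p\to\infty$ and $c=p/n\to c_0\in[0,1)$. The design, the coefficients, the error distribution and the candidate models may all change with $n$.

For normal errors, consistency in high dimensions was studied by Yanagihara, Wakaki and Fujikoshi (2015). Yanagihara (2013, Theorem 2) allowed nonnormal errors with dependent coordinates. For fixed $k$, a fourth moment condition, and noncentrality matrices of rank $\gamma_j$ and order $np$, he gave the sufficient conditions

$$\lim\frac{m(j)-m(j_*)}{p}>-(k_j-k_*)\frac{\log(1-c_0)}{c_0}\qquad(j\supsetneq j_*),\tag{1}$$

$$\lim\frac{m(j)-m(j_*)}{n\log p}>-\frac{\gamma_j}{2}\qquad(j\not\supseteq j_*),\tag{2}$$

where $k_*=k_{j_*}$. He replaced $\gamma_j/2$ by $\gamma_j$ for independent coordinates, and suggested that this may also be possible when all moments exist.

Later work allows $k$ to be proportional to $n$. Bai, Fujikoshi and Hu (2018) gave conditions for strong consistency of the AIC and BIC; see also Bai et al. (2022). Bai et al. (2023) treated knock-one-out selection with a growing true model. The 2018 and 2023 papers assume that all entries of the standardized error matrix are independent and identically distributed (i.i.d.) with a finite fourth moment. This excludes, for example, nondegenerate scale mixtures of normal distributions.

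Our purpose is to determine when $\mathrm{IC}_m$ is consistent for *all* error distributions. The true model is

$$Y=1_n\mu'+X\Theta+\mathcal E\Sigma^{1/2},$$

where $\Sigma$ is positive definite, the nonzero rows of $\Theta$ are indexed by $j_*$, and the rows of $\mathcal E$ are exchangeable. Under the leverage, nonsingularity and scale assumptions A2–A4 below, we obtain three results.

1. For each design, coefficient matrix, family of candidates and penalty, the worst case is described by deleting each row of $X$ with probability $c$. The resulting condition is necessary and sufficient up to an arbitrarily small margin (Theorem 1). All $2^k$ subsets may be candidates, and $k$ and $k_*$ may be of order $p/\log p$.
2. For a penalty $n\lambda$ per variable and signal strength $\beta$, consistency holds, with a margin, when
$$-\log(1-cx_+)<\lambda<\log\{(1-cx_-)^{-1}+\beta\}.$$
Here $x_\pm$ depend on the leverage through a binomial rate function. Neither bound can be improved (Theorems 2 and 3).
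3. In Yanagihara's setting, $\gamma_j/2$ in (2) can be replaced by $\gamma_j$. If $c_0>0$, second moments suffice for this (Corollary 2).

These results do not contain those of Bai et al., because they concern weak consistency and require $k=o(p)$. Theorem 3 shows, however, that when $k$ is proportional to $n$ there are balanced designs on which no penalty is consistent for all errors.

As in Yanagihara (2013), we exploit the permutation symmetry of the projection onto the columns of the centered error matrix. Its diagonal is handled by a convex comparison in the manner of Hoeffding (1963) and by the matrix Chernoff method of Tropp (2012). Related bounds for subsampled and permuted sums are in Gittens and Tropp (2011), Mackey et al. (2014) and Chiclana (2026). Its off-diagonal part is handled by decoupling and by inequalities of Tropp (2018) and Bandeira et al. (2023). Decoupling for scalar permutation statistics is studied by Zou et al. (2026).

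Section 2 gives the notation and assumptions, and Section 3 the lemmas. Section 4 treats an arbitrary design, and Section 5 derives explicit conditions. Section 6 tabulates some thresholds, and Section 7 concludes. Technical proofs are in the Appendix.

## 2. Notation and Assumptions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Inequalities between symmetric matrices refer to the positive semidefinite order, and "w.h.p." means with probability tending to one. In statements about all $j$, the $o$ and $o_p$ terms do not depend on $j$.

Let $\mathcal J$ be the family of candidates and $\hat j_m$ the minimizer of $\mathrm{IC}_m$ over $\mathcal J$. Ties and infinite values count as incorrect selections. Put

$$d_j=\#(j_*\setminus j),\quad e_j=\#(j\setminus j_*),\quad s_j=d_j+e_j,\quad \bar m_j=\{m(j)-m(j_*)\}/n,$$

and $\mathcal D(j,j_*)=\log(|\hat\Sigma_j|/|\hat\Sigma_{j_*}|)$. Then $\mathrm{IC}_m(j)-\mathrm{IC}_m(j_*)=n\{\bar m_j+\mathcal D(j,j_*)\}$.

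Let $Q=(q_1,\dots,q_n)'$ be an $n\times k$ orthonormal basis of the column space of $X$. The largest leverage is $h=\max_i\|q_i\|^2$. Define

$$M=Q'X\Theta\Sigma^{-1/2},\quad \Delta=MM'/n,\quad U=(I_n-1_n1_n'/n)\mathcal E,\quad S=U'U.$$

Let $G$ be a $p\times r$ orthonormal basis of the row space of $M$, so that $r\le k_*$.

Let $N_j$ be an orthonormal basis of the orthogonal complement in $\mathbb R^k$ of the columns of $Q'X_j$, and write $N_*=N_{j_*}$. We may take $N_j=(H_j,N_{j\cup j_*})$, where $H_j$ has $d_j$ columns. Put $\Delta_j=H_j'\Delta H_j$. Since $N_*'M=0$, the nonzero eigenvalues of $n\Delta_j$ are those of the noncentrality matrix

$$\Sigma^{-1/2}\Theta'X'(I_n-P_j)X\Theta\Sigma^{-1/2},$$

where $P_j$ projects onto the columns of $X_j$. Empty determinants equal one.

Let $\mathrm{KL}(t,\rho)=t\log(t/\rho)+(1-t)\log\{(1-t)/(1-\rho)\}$, and for $0\le x<1/c_0$ let

$$\Lambda(x)=\lim\frac{\mathrm{KL}(cx,c)}{c}=\begin{cases}c_0^{-1}\mathrm{KL}(c_0x,c_0)&(c_0>0),\\ x\log x+1-x&(c_0=0).\end{cases}$$

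This function is strictly convex and vanishes at $x=1$. Put $\bar\kappa=c_0^{-1}\log(1/c_0)$, with $\bar\kappa=\infty$ if $c_0=0$. For $0\le\kappa<\bar\kappa$ define

$$[x_-,x_+]=\{x:\Lambda(x)\le\kappa\}.$$

Then $c_0x_+<1$, and $x_-=x_+=1$ if $\kappa=0$. Our assumptions are as follows.

**A1.** $j_*\in\mathcal J$.

**A2.** $h/c\to0$, and $\limsup(h/c)\log k\le\kappa$ for a constant $\kappa<\bar\kappa$.

**A3.** The rows of $\mathcal E$ are exchangeable, and $S$ is nonsingular w.h.p.

**A4.** $\|G'SG\|/n\le1+o_p(1)$.

Since $k\le nh$, A2 implies $k=o(p)$. The nonsingularity in A3 is needed for $\mathrm{IC}_m(j_*)$ to be finite. Assumption A4 fixes the scale of $\Sigma$ and involves only $r$ linear combinations of the errors. For i.i.d. rows $\varepsilon$ with mean zero and identity covariance, it holds by Chebyshev's inequality if $E\|G'\varepsilon\|^4=o(n)$. If such rows have only second moments and $r$ is bounded, it holds after $\Sigma$ is multiplied by any sequence tending to infinity.

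## 3. Preliminaries

For $u\in[0,1]^n$ let $B_u=\sum_iu_iq_iq_i'$. We write $B^\circ$ for $B_u$ when the $u_i$ are independent Bernoulli variables with mean $c$. The first two lemmas control the diagonal and off-diagonal parts of a random projection (the proofs are in Appendices A and B).

**Lemma 1.** *Suppose that A2 holds, and let $u\in[0,1]^n$ be an exchangeable random vector.*

(i) *If $\sum u_i=o_p(p)$, then $\|B_u\|=o_p(c)$.*

(ii) *If $\sum u_i=p+o_p(p)$, then $\{cx_--o_p(c)\}I\le B_u\le\{cx_++o_p(c)\}I$.*

(iii) *If, in addition to the condition in (ii), $u\in\{0,1\}^n$, then $B^\circ$ can be coupled with $u$ so that $\|B_u-B^\circ\|=o_p(c)$.*

**Lemma 2.** *Suppose that A2 holds. Let $W$ be a random orthogonal projection of rank at most $p$ with $W1_n=0$, whose distribution is invariant under simultaneous permutation of rows and columns. If $w$ is its diagonal, then $\|Q'WQ-B_w\|=o_p(c)$.*

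In the main text, $W$ will now denote the projection onto the columns of $U$. Put

$$B=Q'WQ,\quad R=(I-B)^{-1},\quad K=MS^{-1}M',\quad A=MS^{-1}U'Q.$$

The next two lemmas are algebraic (the proofs are in Appendices C and D).

**Lemma 3.** *If $S>0$ and $B<I$, then every $\hat\Sigma_j$ is nonsingular and*

$$\mathcal D(j,j_*)=\log\frac{|N_j'\Omega N_j|}{|N_*'\Omega N_*|},\qquad \Omega=K+(I+A)R(I+A)'.$$

Call a matrix $T$ admissible if $T\ge0$ and $TN_*=0$. Both $K$ and $\Delta$ are admissible. For admissible $T$ and any $0\le B<I$, with $R=(I-B)^{-1}$, define

$$F_j(T,B)=\log\frac{|N_j'(T+R)N_j|}{|N_*'RN_*|}.$$

This function is nondecreasing in $T$.

**Lemma 4.** *Let $T,T_1,T_2$ be admissible.*

(i) *If $(1-\xi)(T_1+R)\le\Omega\le(1+\xi)(T_2+R)$ with $0\le\xi\le1/2$, then*
$$F_j(T_1,B)-2\xi s_j\le\log\frac{|N_j'\Omega N_j|}{|N_*'\Omega N_*|}\le F_j(T_2,B)+2\xi s_j.$$

(ii) *If $\rho_-I\le R\le\rho_+I$ with $\rho_->0$, then*
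$$\log|\rho_-I+H_j'TH_j|-e_j\log\rho_+\le F_j(T,B)\le\log|\rho_+I+H_j'TH_j|-e_j\log\rho_-.$$

(iii) *Let $0\le B,\tilde B\le(1-\theta)I$ with $\theta>0$. There is a matrix $V$, depending only on $(j,T,B)$, such that $\|V\|_F\le\sqrt{s_j}/\theta$ and*
$$F_j(T,\tilde B)\le F_j(T,B)+\theta^{-1}\sqrt{s_j}\,\|(\tilde B-B)V\|_F.$$
*In particular, $|F_j(T,\tilde B)-F_j(T,B)|\le\theta^{-2}s_j\|\tilde B-B\|$.*

Finally, we define the distribution that will be least favorable. Let $(G,G_\perp)$ be orthogonal and $\eta=(k/p)^{1/3}$. Under $\mathcal P^\circ$, the rows of $\mathcal E$ are independent copies of

$$\varepsilon=\begin{cases}(\eta c)^{-1/2}Gz_1&\text{with probability }\eta c,\\ \{(1+\eta)c\}^{-1/2}G_\perp z_2&\text{with probability }(1+\eta)c,\\ 0&\text{otherwise,}\end{cases}$$

where $z_1$ and $z_2$ are standard normal vectors. This distribution has mean zero, identity covariance and moments of all orders. If $c_0>0$, it also satisfies the condition $E\|\varepsilon\|^4=O(p^2)$ of Yanagihara (2013). The following lemma is proved in Appendix E.

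**Lemma 5.** *Under A2, the distribution $\mathcal P^\circ$ satisfies A3 and A4. Moreover, $K\le\{1+o_p(1)\}\Delta$, and $B^\circ$ can be coupled with $\mathcal E$ so that $\|B-B^\circ\|=o_p(c)$.*

## 4. Conditions for Consistency for an Arbitrary Design

For $\epsilon\in(-1,1)$, let $\pi_n(\epsilon)$ be the probability that $I-B^\circ$ is singular or that

$$\bar m_j+F_j\big((1-\epsilon)\Delta,B^\circ\big)\le\epsilon cs_j\quad\text{for some }j\in\mathcal J\setminus\{j_*\}.\tag{3}$$

This probability does not involve the errors. To express it in the original variables, let $X_\circ$ be $X$ with each row deleted independently with probability $c$. The columns of $N_j$ span the same space as the columns of $(X'Q)^{-1}$ indexed outside $j$. Hence $F_j((1-\epsilon)\Delta,B^\circ)=\mathcal L_j-\mathcal L_{j_*}$, where

$$\mathcal L_j=\log\frac{\big|\{(1-\epsilon)\Theta\Sigma^{-1}\Theta'/n+(X_\circ'X_\circ)^{-1}\}_{[j^c]}\big|}{\big|\{(X'X)^{-1}\}_{[j^c]}\big|}$$

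and $[j^c]$ denotes the principal submatrix indexed outside $j$.

Assume A1–A4, fix $\epsilon\in(0,1)$, and put $\theta=(1-c_0x_+)/2$. We first approximate $\mathcal D(j,j_*)$. The diagonal $w$ of $W$ is exchangeable and has sum $p$ w.h.p. Lemmas 1 and 2 therefore give

$$\|B-B_w\|=o_p(c),\qquad \|B_w\|=O_p(c),\qquad B,B_w\le(1-\theta)I\ \text{ w.h.p.}\tag{4}$$

Let $W_*$ project onto the columns of $US^{-1}G$, with $W_*=0$ if $S$ is singular. It satisfies the conditions of Lemma 2 and has rank at most $k=o(p)$. By Lemmas 1(i) and 2,

$$\xi_*=\|Q'W_*Q\|=o_p(c).\tag{5}$$

For $x\in\mathbb R^k$, the vector $US^{-1}M'x$ lies in the range of $W_*$ and has squared length $x'Kx$. Thus $\|A'x\|^2\le\xi_*x'Kx$. It follows that w.h.p., for all $x$,

$$|x'(\Omega-K-R)x|\le\frac2\theta\|x\|(\xi_*x'Kx)^{1/2}+\frac{\xi_*}\theta x'Kx\le\frac\epsilon3x'Kx+o_p(c)\|x\|^2.$$

Since $R\ge I$, Lemmas 3 and 4(i) show that w.h.p., for all $j$,

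$$F_j\big((1-\tfrac\epsilon3)K,B\big)-o_p(c)s_j\le\mathcal D(j,j_*)\le F_j\big((1+\tfrac\epsilon3)K,B\big)+o_p(c)s_j.\tag{6}$$

Next we bound the probability of an incorrect selection from above. Because $M=MGG'$ and $G'S^{-1}G\ge(G'SG)^{-1}$, assumption A4 gives

$$K\ge\{1-o_p(1)\}\Delta.\tag{7}$$

Put $T=(1-\epsilon)\Delta$. Let $J$ minimize $\mathrm{IC}_m$ over $\mathcal J\setminus\{j_*\}$, with ties broken by a fixed rule. Then $J$ is a function of $\mathcal E$. By (4), (6), (7) and Lemma 4(iii), w.h.p.

$$\mathcal D(J,j_*)\ge F_J(T,B_w)-o_p(c)s_J.\tag{8}$$

Given $\mathcal E$, draw independent Bernoulli variables $u_i$ with means $w_i$. The vector $u$ is exchangeable and $\sum u_i=p+O_p(\sqrt p)$, so $B_u\le(1-\theta)I$ w.h.p. The matrix $B_u$ need not be close to $B_w$ in norm, but we need to compare the two only for the single model $J$. Let $V$ be the matrix of Lemma 4(iii) for $(J,T,B_w)$. It is a function of $\mathcal E$, and so

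$$E\big[\|(B_u-B_w)V\|_F^2\mid\mathcal E\big]=\sum_iw_i(1-w_i)\|q_i\|^2\|V'q_i\|^2\le\theta^{-2}h\|B_w\|s_J.$$

Since $h\|B_w\|=o_p(c^2)$, we obtain $F_J(T,B_u)\le F_J(T,B_w)+o_p(c)s_J$. Lemmas 1(iii) and 4(iii) allow us to replace $B_u$ by $B^\circ$. Combining this with (8), w.h.p.

$$\bar m_J+F_J(T,B^\circ)\le\bar m_J+\mathcal D(J,j_*)+o_p(c)s_J.$$

Thus, outside an event of vanishing probability, an incorrect selection implies (3).

Finally we bound the same probability from below under $\mathcal P^\circ$. By (6) and Lemmas 4(iii) and 5, w.h.p., for all $j$,

$$\mathcal D(j,j_*)\le F_j\big((1+\epsilon)\Delta,B^\circ\big)+o_p(c)s_j.$$

Also $I-B^\circ$ is nonsingular w.h.p., by Lemma 1(ii). Hence, outside an event of vanishing probability, (3) with $-\epsilon$ in place of $\epsilon$ implies $\mathrm{IC}_m(j)<\mathrm{IC}_m(j_*)$ for some $j$. We have proved the main theorem.

**Theorem 1.** *Suppose that A1 and A2 hold, and fix $\epsilon\in(0,1)$.*

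(i) *For every sequence of error distributions satisfying A3 and A4,*
$$P(\hat j_m\ne j_*)\le\pi_n(\epsilon)+o(1).$$

(ii) *Under $\mathcal P^\circ$, which satisfies A3 and A4,*
$$P(\hat j_m\ne j_*)\ge\pi_n(-\epsilon)-o(1).$$

*Consequently, $\mathrm{IC}_m$ is consistent for all errors satisfying A3 and A4 if $\pi_n(\epsilon)\to0$ for some $\epsilon\in(0,1)$, and only if $\pi_n(-\epsilon)\to0$ for every $\epsilon\in(0,1)$.*

The necessary condition comes from an i.i.d. distribution with moments of all orders. Restricting attention to independent rows with all moments finite would therefore not enlarge the region of consistency, apart from the margin.

## 5. Explicit Conditions for Consistency

Define

$$\Phi_j(\epsilon)=\bar m_j+\log\big|(1-cx_-)^{-1}I_{d_j}+(1-\epsilon)\Delta_j\big|+e_j\log(1-cx_+)-\epsilon cs_j.$$

By Lemmas 1(ii) and 4(ii), w.h.p., for all $j$,

$$\bar m_j+F_j\big((1-\epsilon)\Delta,B^\circ\big)-\epsilon cs_j\ge\Phi_j(\epsilon)-o_p(c)s_j.$$

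When $\kappa=0$ we have $x_-=x_+=1$, and the reverse inequality holds as well, with $+o_p(c)s_j$. Applying Theorem 1 with $\epsilon/2$ gives the following theorem.

**Theorem 2.** *Suppose that A1 and A2 hold, and fix $\epsilon\in(0,1)$.*

(i) *If, for all large $n$, $\Phi_j(\epsilon)\ge0$ for every $j\in\mathcal J\setminus\{j_*\}$, then $\mathrm{IC}_m$ is consistent for all errors satisfying A3 and A4.*

(ii) *If $\kappa=0$ and, for all large $n$, $\Phi_j(-\epsilon)\le0$ for some $j\in\mathcal J\setminus\{j_*\}$, then $P(\hat j_m=j_*)\to0$ under $\mathcal P^\circ$.*

The usual penalties have the form

$$\bar m_j=(k_j-k_*)\{\lambda+o(c)\},\tag{9}$$

where $\lambda$ may depend on $n$. Let $\beta$ be a lower bound for the eigenvalues of $\Delta_j$ over all $j\in\mathcal J$ with $d_j>0$. Since $k_j-k_*=e_j-d_j$, the condition of Theorem 2(i) holds with $\epsilon/2$ if, for all large $n$:

**C1.** $\lambda\ge-\log(1-cx_+)+\epsilon c$.

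**C2.** $\lambda\le\log\{(1-cx_-)^{-1}+(1-\epsilon)\beta\}-\epsilon c$.

To examine sharpness, consider the following *block design*. Let $b$ be even, $kb\le n$ and $k\to\infty$. The columns of $X$ have disjoint supports, and each has $b/2$ entries equal to $1$ and $b/2$ equal to $-1$. We take $Q=X/\sqrt b$, so that $h=1/b$. Let $j_*=\{1,\dots,\lfloor k/2\rfloor\}$, and let all subsets be candidates. The next theorem is proved in Appendix F.

**Theorem 3.** *Consider the block design.*

(i) *Suppose that $(h/c)\log k\to\kappa\in(0,\bar\kappa)$, that $\Delta=\beta\,\mathrm{diag}(I_{k_*},0)$, and that (9) holds. Fix $\epsilon\in(0,1)$. If, for all large $n$,*
$$\lambda\le-\log(1-cx_+)-\epsilon c\quad\text{or}\quad\lambda\ge\log\{(1-cx_-)^{-1}+(1+\epsilon)\beta\}+\epsilon c,$$
*then $P(\hat j_m=j_*)\to0$ under $\mathcal P^\circ$.*

(ii) *Suppose that $c_0>0$, $n-k-1\ge p$ and $\liminf(h/c)\log k>\bar\kappa$. For every penalty and every $\Theta$, there is a two-component normal scale mixture with identity covariance under which $P(\hat j_m=j_*)\to0$. It satisfies A3, and also A4 if $r=o(n)$.*

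Part (ii) includes the case where $b$ is fixed and $n=kb$, in which all leverages equal $k/n$.

We now consider specific criteria. Their penalties are listed in Yanagihara (2013, eq. (5)). Since $k=o(n)$, they satisfy (9) with

$$\lambda/c=\begin{cases}2&(\text{AIC}),\\ (2-c)/(1-c)^2&(\text{AIC}_c),\\ \log n&(\text{BIC}),\\ 1+\log n&(\text{CAIC}),\\ 2\log\log n&(\text{HQC}).\end{cases}$$

If $\lambda/c\to\infty$, then C1 holds. If $\lambda/c\to\nu<\infty$, put $x_\nu=(1-e^{-c_0\nu})/c_0$, with $x_\nu=\nu$ when $c_0=0$. Then C1 holds for some $\epsilon$ exactly when $x_+<x_\nu$. This gives the following corollary.

**Corollary 1.** *Suppose that A1–A4 hold, and that C2 holds for the criterion considered.*

(i) *The BIC, CAIC and HQC are consistent.*

(ii) *The AIC and AIC$_c$ are consistent if $x_\nu>1$ and $\kappa<\Lambda(x_\nu)$. The inequality $x_\nu>1$ always holds for the AIC$_c$. For the AIC it holds when $c_0<c_a\approx0.797$, the positive root of $\log(1-c_a)+2c_a=0$.*

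*The bound in (ii) is sharp: if $x_\nu>1$ and $\Lambda(x_\nu)<\kappa<\bar\kappa$, the criterion fails under $\mathcal P^\circ$ in the setting of Theorem 3(i), whatever the value of $\beta$.*

Lastly, we return to the setting of Yanagihara (2013). His design assumptions imply $h\to0$. The following corollary, proved in Appendix G, confirms the relaxation of (2) that he suggested, without higher moments.

**Corollary 2.** *Let $k$, $j_*$ and $\mathcal J$ be fixed, and suppose that A1 and A3 hold and $h\to0$. Let the rows of $\mathcal E$ be i.i.d. with mean zero and identity covariance. For each $j\in\mathcal J$ with $d_j>0$, suppose that $\Delta_j$ has $\gamma_j$ eigenvalues of exact order $p$. If $c_0=0$, assume also that $h=o(c)$ or $E\|\varepsilon\|^4=O(p^2)$. Then $\mathrm{IC}_m$ is consistent under (1) and*

$$\liminf\frac{m(j)-m(j_*)}{n\log p}>-\gamma_j\qquad(j\not\supseteq j_*).$$

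*For $c_0=0$, the right-hand side of (1) is read as $k_j-k_*$.*

## 6. Numerical Values of the Thresholds

For $c_0>0$, the leverage conditions in Corollary 1 are upper bounds on $\limsup h\log k$. The bound is $\mathrm{KL}(1-e^{-c_0\nu},c_0)$ for the AIC and AIC$_c$, and $\log(1/c_0)$ for the other three criteria. Table 1 evaluates these formulas.

**Table 1.** Critical values of $h\log k$

| $c_0$ | AIC | AIC$_c$ | BIC, CAIC, HQC |
|---|---|---|---|
| 0.1 | 0.030 | 0.052 | 2.303 |
| 0.3 | 0.051 | 0.255 | 1.204 |
| 0.5 | 0.035 | 0.495 | 0.693 |
| 0.7 | 0.007 | 0.356 | 0.357 |

The AIC tolerates much less leverage than the AIC$_c$. The last three criteria tolerate the most, but they need stronger signals to satisfy C2.

## 7. Conclusion and Discussion

Under A1–A4, consistency of $\mathrm{IC}_m$ for all error distributions reduces, up to an arbitrarily small margin, to a question about random deletion of rows of the design.

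Yanagihara (2013) concluded that the conditions for consistency are unaffected by nonnormality. Corollary 2 strengthens this conclusion for fixed $k$ and strong signals. Outside that setting, nonnormality has two effects.

First, when $\kappa>0$, the penalty needed to prevent overfitting can rise from $-\log(1-c)$ to $-\log(1-cx_+)$ per variable, in units of $n$.

Second, weak signals are harder to detect even when $\kappa=0$. For normal errors, $(G'S^{-1}G)^{-1}$ is a Wishart matrix with $n-1-p+r$ degrees of freedom, so $K$ is asymptotically $\Delta/(1-c_0)$. Under $\mathcal P^\circ$ it is asymptotically $\Delta$. By (6), the worst case therefore requires a noncentrality larger by the factor $1/(1-c_0)$.

We have not treated penalties inside the margin, the boundary $\kappa=\bar\kappa$, or strong consistency.

## References

Ash, R. B. (1965): *Information Theory*. Interscience, New York.

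Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2022): Asymptotics of AIC, BIC and $C_p$ model selection rules in high-dimensional regression. *Bernoulli* **28**, 2375–2403.

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023): KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

Bai, Z., Fujikoshi, Y. and Hu, J. (2018): Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023): Matrix concentration inequalities and free probability. *Inventiones Mathematicae* **234**, 419–487.

Chiclana, R. (2026): Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557.

Gittens, A. and Tropp, J. A. (2011): Tail bounds for all eigenvalues of a sum of random matrices. arXiv:1104.4513.

Hoeffding, W. (1963): Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

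Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014): Matrix concentration inequalities via the method of exchangeable pairs. *The Annals of Probability* **42**, 906–945.

Tropp, J. A. (2012): User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Tropp, J. A. (2015): An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* **8**, 1–230.

Tropp, J. A. (2018): Second-order matrix concentration inequalities. *Applied and Computational Harmonic Analysis* **44**, 700–736.

Yanagihara, H. (2013): Conditions for consistency of a log-likelihood-based information criterion in normal multivariate linear regression models under the violation of normality assumption. TR 13-11, Hiroshima Statistical Research Group.

Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015): A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. *Electronic Journal of Statistics* **9**, 869–897.

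Zou, M., Xu, J., Ding, P. and Han, F. (2026): Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.

## Appendix

We use three published inequalities. In the first two, the $Z_i$ are independent bounded symmetric $k\times k$ random matrices.

**(T1)** (Tropp, 2012, Lemma 3.4.) $E\operatorname{tr}\exp(\sum Z_i)\le\operatorname{tr}\exp(\sum\log Ee^{Z_i})$.

**(T2)** (Tropp, 2015, Theorem 5.1.1.) If $0\le Z_i\le LI$, then $E\|\sum Z_i\|\le(e-1)\|\sum EZ_i\|+L\log k$.

**(T3)** (Tropp, 2018, Corollary 3.6, with Bandeira et al., 2023, Proposition 4.6.) Let $Z_a$ be fixed symmetric $d\times d$ matrices and $g_a$ independent standard normal variables. Put $\sigma^2=\|\sum Z_a^2\|$ and $v^2=\|(\operatorname{tr}Z_aZ_b)_{a,b}\|$. Then, for an absolute constant $C$,
$$E\Big\|\sum g_aZ_a\Big\|\le C\{\sigma(\log8d)^{1/4}+(\sigma v\log8d)^{1/2}\}.$$

### A. Proof of Lemma 1

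Given its order statistics, $u$ is a uniform permutation of a fixed vector. We work with this conditional distribution.

Suppose first that $\sum u_i=s$, an integer with $0<s<n$, and put $\rho=s/n$. For real $\gamma$, the quantity $E\operatorname{tr}\exp(\gamma B_u)$ is a convex symmetric function of the fixed vector. It is therefore at most its value $f_s$ at the indicator of a set of size $s$.

The sequence $f_s$ is monotone in $s$, and $s$ is a median of the binomial distribution with parameters $(n,\rho)$. Hence $f_s$ is at most twice the corresponding expectation for independent Bernoulli variables with mean $\rho$.

Let $\psi(x)=\log(1-\rho+\rho e^x)$. By convexity, $\psi(\gamma\|q_i\|^2)\le\|q_i\|^2\psi(\gamma h)/h$. Since $\sum q_iq_i'=I$, (T1) gives

$$E\operatorname{tr}\exp(\gamma B_u)\le2k\exp\{\psi(\gamma h)/h\}.$$

Markov's inequality and optimization over $\gamma$ yield

$$\left.\begin{array}{ll}P(\lambda_{\max}(B_u)\ge t)&(\rho<t<1)\\ P(\lambda_{\min}(B_u)\le t)&(0<t<\rho)\end{array}\right\}\le2k\exp\{-\mathrm{KL}(t,\rho)/h\}.\tag{A.1}$$

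By monotonicity, the first bound also holds when $\sum u_i\le s$, and the second when $\sum u_i\ge s$.

For (i), choose integers $1\le s=o(p)$ with $\sum u_i\le s$ w.h.p. For fixed $x>0$ with $c_0x<1$,

$$\mathrm{KL}(cx,\rho)/c\ge x\{\log(cx/\rho)-1\}\to\infty,$$

and so (A.1) with $t=cx$ tends to zero by A2.

For (ii), choose integers $s=p+o(p)$ that bound $\sum u_i$ from above or from below w.h.p. If $0<x<1/c_0$ and $x\notin[x_-,x_+]$, then (A.1) with $t=cx$ is at most

$$2\exp[-(c/h)\{\Lambda(x)-\kappa+o(1)\}]\to0.$$

For (iii), draw an independent binomial variable $s^\circ$ with parameters $(n,c)$. Add uniformly chosen indices to the support of $u$, or remove them, until its size is $s^\circ$. The resulting vector has independent Bernoulli entries with mean $c$. The changed indices form an exchangeable set of size $o_p(p)$, so (i) applies. ∎

### B. Proof of Lemma 2

By invariance, it suffices to fix the projection $W=(w_{ab})$ and prove $E\|T(\pi)\|=o(c)$ uniformly in $W$. Here $\pi$ is a uniform permutation and

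$$T(f)=\sum_{a\ne b}w_{ab}q_{f(a)}q_{f(b)}'.$$

Put $\ell=\min(c/h,p^{1/3})$ and $\bar h=c/\ell$. Below, $C$ denotes constants that do not depend on $n$ or $W$. By A2 and $k\le nh=o(p)$,

$$\ell\to\infty,\qquad h\le\bar h,\qquad k\le n\bar h,\qquad\log(16k)\le C\ell.$$

*Step 1: passage to independent indices.* Take a uniform random map from $\{1,\dots,n\}$ to itself, independent of $\pi$. Choose a uniform representative in each nonempty fiber, and let $\phi(a)$ be the representative of the fiber containing $a$. Then $\pi\circ\phi$ is again a uniform random map.

Fix $a\ne b$, and let $i,l$ denote distinct indices outside $\{a,b\}$. The possible values of $(\phi(a),\phi(b))$ and their probabilities are:

- $(a,b)$, with probability $\alpha_0\ge(1-1/n)(1-2/n)^{n-2}\to e^{-2}$;
- $(a,a)$ and $(b,b)$, each with probability $\alpha_1\le1/n$;
- $(a,i)$ and $(i,b)$, each with probability $\alpha_2\le1/(n-2)$;
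- $(i,i)$, with probability $\alpha_3\le1/\{n(n-2)\}$;
- $(i,l)$, with probability $\alpha_4\le1/\{(n-2)(n-3)\}$.

Write $z_a=q_{\pi(a)}$. Using $\sum z_a=0$, $\sum z_az_a'=I$ and $\sum_{b\ne a}w_{ab}=-w_{aa}$, we obtain

$$\begin{aligned}E[T(\pi\circ\phi)\mid\pi]={}&(\alpha_0-2\alpha_2+2\alpha_4)T(\pi)-(\alpha_3-\alpha_4)(\operatorname{tr}W)I\\&-2(\alpha_1-\alpha_2-\alpha_3+2\alpha_4)\sum_aw_{aa}z_az_a'.\end{aligned}$$

The last two terms have norm $O(1/n)=o(c)$. By Jensen's inequality, it remains to show that

$$\tau:=E\Big\|\sum_{a\ne b}w_{ab}\xi_a\xi_b'\Big\|=o(c),$$

where the $\xi_a$ are drawn independently and uniformly from $q_1,\dots,q_n$. They satisfy $E\xi_a=0$, $E\xi_a\xi_a'=I/n$ and $\|\xi_a\|^2\le\bar h$.

*Step 2: decoupling.* The sum defining $\tau$ is four times the average, over all subsets $\mathcal I$, of the sum restricted to $a\in\mathcal I$ and $b\notin\mathcal I$. In each restricted sum, replace $\xi_b$ by an independent copy $\tilde\xi_b$. Restoring the omitted terms, which have conditional mean zero, gives

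$$\tau\le4E\Big\|\sum_a\xi_ay_a'\Big\|,\qquad y_a=\sum_{b\ne a}w_{ab}\tilde\xi_b.$$

Let $\Xi$ have rows $\tilde\xi_b'$, let $D$ be the diagonal part of $W$, and put $\omega=c+\|\sum y_ay_a'\|$. Since $W^2=W$ and $D^2\le D$,

$$\|(W-D)\Xi\|^2\le2\|\Xi'(W-D)\Xi\|+4\|\Xi'D\Xi\|.$$

By (T2), $E\|\Xi'D\Xi\|\le Cc$. Hence

$$E\omega\le C(c+\tau).\tag{B.1}$$

*Step 3: removal of long vectors.* We have $\|y_a\|^2\le\bar h+\zeta_a$, where $\zeta_a=\sum w_{ab}w_{al}\tilde\xi_b'\tilde\xi_l$ and the sum is over distinct $b,l\ne a$. Since $\sum_bw_{ab}^2=w_{aa}$, we have $E\zeta_a^2\le2w_{aa}^2k/n^2$.

Call $a$ long if $\|y_a\|^2>2\bar h$. In that case $\zeta_a>\bar h$, so $\|y_a\|^2\le2\zeta_a^2/\bar h$. Therefore

$$E\Big\|\sum_{a\text{ long}}\xi_ay_a'\Big\|_F^2=\frac knE\sum_{a\text{ long}}\|y_a\|^2\le\frac kn\cdot\frac{4pk}{n^2\bar h}\le\frac{4c^2}\ell.\tag{B.2}$$

From now on, set the long $y_a$ to zero, keep $\omega$ unchanged, and condition on $\Xi$.

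*Step 4: the remaining sum.* By symmetrization (Tropp, 2018, eq. (2.2)),

$$E\Big\|\sum\xi_ay_a'\Big\|\le\sqrt{2\pi}\,E\Big\|\sum g_a\xi_ay_a'\Big\|.$$

Given the $\xi_a$, we apply (T3) to the matrices $\begin{pmatrix}0&\xi_ay_a'\\y_a\xi_a'&0\end{pmatrix}$. By (T2) and $\sum\|y_a\|^2\le k\omega$,

$$E\sigma^2\le E\Big\|\sum\|y_a\|^2\xi_a\xi_a'\Big\|+\bar h\omega\le(e-1)\frac{k\omega}n+2\bar h^2\log k+\bar h\omega\le C\bar h\omega.$$

Put $\Gamma_{ab}=y_a'y_b$ and $\Psi_{ab}=\Gamma_{ab}\xi_a'\xi_b$ for $a\ne b$, with zero diagonals. Then $v^2\le4\bar h^2+2\|\Psi\|$, and

$$|\Gamma_{ab}|\le2\bar h,\qquad\sum_b\Gamma_{ab}^2\le2\bar h\omega,\qquad\|\Gamma\|_F^2\le k\omega^2.$$

Expand $E\operatorname{tr}\Psi^4$ over closed walks with four, three or two distinct indices. The expectations of the factors involving $\xi$ are at most $k/n^4$, $\bar h^2/n^2$ and $\bar h^2k/n^2$, respectively. The sums of the absolute values of the factors involving $\Gamma$ are at most $(k\omega^2)^2$, $4\bar hk\omega^3$ and $4\bar h^2k\omega^2$. Using $k\le n\bar h$ and $\omega\ge c$, we get

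$$E\operatorname{tr}\Psi^4\le(\bar h\omega)^4\Big(\frac\ell p+\frac4p+\frac4{\ell^2}\Big)\le\frac{9(\bar h\omega)^4}{\ell^2}.$$

Thus $Ev^2\le C\bar h\omega\ell^{-1/2}$. Since $\bar h\ell=c$, (T3) and Hölder's inequality give

$$E\Big[\Big\|\sum\xi_ay_a'\Big\|\ \Big|\ \Xi\Big]\le C(c\omega)^{1/2}\ell^{-1/8}.$$

Combining this with (B.1) and (B.2) yields $\tau\le C\ell^{-1/8}(c+\tau)$. As $\tau$ is finite and $\ell\to\infty$, it follows that $\tau=o(c)$. ∎

### C. Proof of Lemma 3

Put $Z=Q'U$ and $S_0=S-Z'Z$. Since $B=ZS^{-1}Z'<I$, we have $S_0>0$. From $I_n-P_j=(I_n-QQ')+QN_jN_j'Q'$,

$$n\Sigma^{-1/2}\hat\Sigma_j\Sigma^{-1/2}=S_0+(M+Z)'N_jN_j'(M+Z).$$

The determinant is $|S_0||N_j'\Omega N_j|$, where $\Omega=I+(M+Z)S_0^{-1}(M+Z)'$. The Woodbury formula $S_0^{-1}=S^{-1}+S^{-1}Z'RZS^{-1}$ gives

$$\Omega=I+K+A+A'+B+(A+B)R(A+B)'.$$

Substituting $A+B=(I+A)-R^{-1}$ in the last term proves the lemma. ∎

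### D. Proof of Lemma 4

For $\Omega>0$ and a matrix $(H,N)$ with orthonormal columns, the Schur complement is

$$\mathsf S(\Omega;H,N)=\min_Z(H+NZ)'\Omega(H+NZ),$$

where the minimum is attained in the positive semidefinite order. It is monotone and homogeneous in $\Omega$.

Write $N_+=N_{j\cup j_*}$ and $N_*=(L,N_+)$, where $L$ has $e_j$ columns. Then

$$\log\frac{|N_j'\Omega N_j|}{|N_*'\Omega N_*|}=\log|\mathsf S(\Omega;H_j,N_+)|-\log|\mathsf S(\Omega;L,N_+)|.$$

Adding an admissible $T$ to $\Omega$ adds $H_j'TH_j$ to the first complement and leaves the second unchanged. Parts (i) and (ii) follow by monotonicity.

For (iii), let $(O_*,N_*)$ be orthogonal. Jacobi's identity states that $|N'RN|=|R||O'R^{-1}O|$ whenever $(O,N)$ is orthogonal. It gives

$$F_j(T,B)=\log|\mathsf S(T+R;H_j,N_+)|+\log|\mathsf S(I-B;L,O_*)|.$$

Take the minimizers in these two complements, and normalize them to matrices $V_1$ and $V_2$ with

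$$V_1'(T+R)V_1=I_{d_j},\qquad V_2'(I-B)V_2=I_{e_j}.$$

Then $\|V_1\|\le1$ and $\|V_2\|\le\theta^{-1/2}$. Put $\tilde R=(I-\tilde B)^{-1}$. Using the same minimizers as trial matrices at $\tilde B$, together with $\log|Z|\le\operatorname{tr}(Z-I)$, we find

$$F_j(T,\tilde B)-F_j(T,B)\le\operatorname{tr}V_1'(\tilde R-R)V_1-\operatorname{tr}V_2'(\tilde B-B)V_2.$$

Since $\tilde R-R=\tilde R(\tilde B-B)R$, the Cauchy–Schwarz inequality proves (iii) with $V=(RV_1,V_2)$. ∎

### E. Proof of Lemma 5

Let $n_1$ and $n_2$ count the rows of the first two types, and let $\mathcal I$ be the set of all these rows. We have $\eta\to0$, $\eta p/k\to\infty$ and $\eta p\ge p^{2/3}$. Hence $n_1=\eta p\{1+o_p(1)\}$, $n_2\ge p$ w.h.p., and $\#\mathcal I=p+o_p(p)$.

In the basis $(G,G_\perp)$, the matrix $\mathcal E'\mathcal E$ is block diagonal, and it is nonsingular w.h.p. Given the types, its first block is $(\eta c)^{-1}$ times an $r$-dimensional Wishart matrix with $n_1$ degrees of freedom. As $r/n_1\to0$ in probability,

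$$\|G'\mathcal E'\mathcal EG/n-I\|=o_p(1).$$

Since $S\le\mathcal E'\mathcal E$, this proves A4.

Put $f=1_n/\sqrt n$, so that $S=\mathcal E'\mathcal E-\mathcal E'ff'\mathcal E$. The columns of $\mathcal E$ are supported on $\mathcal I$, and so

$$f'\mathcal E(\mathcal E'\mathcal E)^{-1}\mathcal E'f\le\#\mathcal I/n=c_0+o_p(1).$$

Thus $S>0$ w.h.p., which proves A3. Since $E\|G'\mathcal E'f\|^2=r$, the Sherman–Morrison formula gives

$$G'S^{-1}G=(G'\mathcal E'\mathcal EG)^{-1}+O_p(r/n^2).$$

Therefore $K\le\{1+o_p(1)\}\Delta$.

The columns of $U$ are constant outside $\mathcal I$, so $\sum_{i\notin\mathcal I}w_i\le1$. If $u$ is the indicator of $\mathcal I$, then w.h.p.

$$\sum_i|u_i-w_i|\le\#\mathcal I-p+2=o_p(p).$$

Lemma 1(i), applied to $(|u_i-w_i|)_i$, gives $\|B_u-B_w\|=o_p(c)$. Lemmas 1(iii) and 2 complete the proof. ∎

### F. Proof of Theorem 3

(i) Assumption A2 holds, and $B^\circ=\mathrm{diag}(n_1/b,\dots,n_k/b)$, where the $n_a$ are independent binomial variables with parameters $(b,c)$.

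Fix $x\in(x_-,x_+)$ and put $s=\lfloor xcb\rfloor$, which is of order $\log k$. The bound $P(n_a=s)\ge(8s)^{-1/2}\exp\{-b\,\mathrm{KL}(s/b,c)\}$ (Ash, 1965, Lemma 4.7.1) gives

$$P(n_a=s)\ge k^{-\Lambda(x)/\kappa+o(1)}.$$

Since $\Lambda(x)<\kappa$, w.h.p. the value $s$ occurs both for some $a\in j_*$ and for some $a\notin j_*$. Also $s/b=cx+o(c)$, and for $T=(1+\epsilon/2)\Delta$,

$$F_{j_*\cup\{a\}}(T,B^\circ)=\log(1-n_a/b)\qquad(a\notin j_*),$$

$$F_{j_*\setminus\{a\}}(T,B^\circ)=\log\{(1-n_a/b)^{-1}+(1+\epsilon/2)\beta\}\qquad(a\in j_*).$$

Take $x$ close to $x_+$ under the first condition on $\lambda$, and close to $x_-$ under the second. In either case $\pi_n(-\epsilon/2)\to1$, and Theorem 1(ii) applies.

(ii) Choose $\rho<c_0$ with $k\rho^b\to\infty$. Let the $z_i$ be independent standard normal vectors. Independently for each $i$, let the $i$th error be $z_i$ with probability $\rho$ and $tz_i$ otherwise, where $t>0$. Rescale the errors to have identity covariance, which does not change $B$. Let $\mathcal I$ index the rows of the first kind.

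W.h.p., $\#\mathcal I\le p$ and the support of some column $a\notin j_*$ lies in $\mathcal I$. On this event there is almost surely a vector $v$, not depending on $t$, with $z_i'v=Q_{ia}$ for all $i\in\mathcal I$. Now $1-B_{aa}$ is the squared distance of the $a$th column of $Q$ from the column space of $U$, and that column is centered. Therefore

$$1-B_{aa}\le t^2\sum_{i\notin\mathcal I}(z_i'v)^2.$$

We can thus choose $t=t_n>0$ so small that, w.h.p., $\log(1-B_{aa})<-\max_{l\notin j_*}\bar m_{j_*\cup\{l\}}$.

All $\hat\Sigma_j$ are nonsingular almost surely, because the errors have a density and $n-k-1\ge p$. For $j\supseteq j_*$, the determinant $|\hat\Sigma_j|$ is proportional to the principal minor of $I-B$ indexed by $j$. Hence

$$\mathcal D(j_*\cup\{a\},j_*)\le\log(1-B_{aa}),$$

and $j_*$ is not selected w.h.p.

Assumption A3 is immediate. If $r=o(n)$, A4 follows from the convergence in norm of the Wishart matrices formed from the two kinds of rows. ∎

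### G. Proof of Corollary 2

Replace $\Sigma$ by $\Sigma\log p$. Then A4 holds by Markov's inequality, and $\Delta_j$ has $\gamma_j$ eigenvalues of exact order $p/\log p$. Take $x_\pm=1$. For $d_j>0$,

$$\Phi_j(\epsilon)\ge\bar m_j+\{\gamma_j+o(1)\}\log p,$$

which is eventually positive. For $j\supsetneq j_*$, condition (1) gives $\Phi_j(\epsilon)\ge0$ eventually, if $\epsilon$ is small. If $c_0>0$ or $h=o(c)$, then A2 holds with $\kappa=0$, and Theorem 2(i) applies.

It remains to treat $c_0=0$ with $E\|\varepsilon\|^4=O(p^2)$. The derivation of (6) used only (5) and the bound $B\le(1-\theta)I$. By (6), (7) and Lemma 4(ii), it therefore suffices to prove (5) and $\|B-cI\|=o_p(c)$. Both statements are unaffected by the scale of $\mathcal E$, so we return to identity covariance.

Exchangeability gives $E\operatorname{tr}Q'W_*Q\le kr/(n-1)=o(c)$, which proves (5).

Fix a unit vector $x\in\mathbb R^k$, and put $f=Qx$ and $z=\mathcal E'f$. Direct calculation gives

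$$E\|z\|^2=p,\qquad \operatorname{Var}\|z\|^2\le hE\|\varepsilon\|^4+2p=o(p^2),\qquad E\|\mathcal Ez\|^2\le E\|\varepsilon\|^4+np.$$

Put $T_1=f'Wf/c$ and $T_2=\|\mathcal Ez\|^2/(np)$. Both have mean at most $1+o(1)$. Since $f'Uz=\|z\|^2$ and $Uz$ lies in the range of $W$, the Cauchy–Schwarz inequality gives $\sqrt{T_1T_2}\ge\|z\|^2/p$. Hence

$$E(\sqrt{T_1}-\sqrt{T_2})^2\to0,\qquad T_1=\sqrt{T_1T_2}+o_p(1)\ge1-o_p(1).$$

As $T_1\ge0$ and $ET_1\le1+o(1)$, it follows that $T_1\to1$ in probability. Because $k$ is fixed, polarization gives $\|B-cI\|=o_p(c)$. ∎
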